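\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fD}{\mathfrak{D}}

\begin{document}

\title{LIE BRACKETS OF THE COMMON NOISE AND UNIQUENESS IN MEAN FIELD CONTROL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much uniqueness a common noise $\sum_j\beta_j(x)\,db_j$ brings to a mean field control problem whose costs are Lipschitz and semiconcave in the state, but not convex. For smooth vector fields $\beta_j$, bounded with their derivatives, we prove that before the final time the value function is differentiable at every state along the fields and along their Lie brackets $[\beta_i,\beta_j]$. Along longer brackets it is differentiable at all points of a generic continuous path of states. For finitely many fields and a quadratic cost of control, the first result is sharp. At an initial law on which the fields act independently, every smooth gradient orthogonal to the $\beta_j$ and the $[\beta_i,\beta_j]$ is the difference of the initial values of two optimal controls, for suitable time-dependent costs of any prescribed finite smoothness. Thus no finite family of such fields restores uniqueness for all these costs, even under H\"ormander's condition.
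\end{abstract}

\maketitle

\section{INTRODUCTION}

In mean field control with common noise, a planner steers the conditional law of a diffusion. Bensoussan, Graber and Yam \cite{BGY} treat this as a control problem on a Hilbert space. They obtain a unique optimal control and classical solutions of the Bellman and master equations. Their hypothesis is a convexity condition in which the common noise does not appear, as is also the case for the monotonicity condition of \cite{CDLL}. Without convexity there may be several optimal controls, and the value function may have corners; see \cite{BC,CS} for problems with no common noise.

It has long been hoped that the common noise could take the place of convexity. Uniqueness is restored for linear quadratic games \cite{FT}, for finite state games with a Wright--Fisher noise \cite{BCCD}, and for certain games forced by an infinite dimensional noise \cite{De}. Related effects are found in \cite{DM,Me} for games with a major player and in \cite{CJ} for interactions through the conditional mean. On the other hand, an additive common noise only translates the population, and has no effect on a translation invariant problem \cite{LW}.

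The Bellman equation of \cite{BGY} suggests a way around this obstruction. There the common noise appears as a sum of second derivatives along $n$ constant directions of the Hilbert space. If the constants are replaced by vector fields $\beta_j$, one gets an operator of H\"ormander type \cite{Ho}, and finitely many fields can generate a dense Lie algebra. One may then expect a finite dimensional noise to regularize in all directions. Variable common noise has been considered from the viewpoint of comparison principles \cite{DJS,BEHZ}. Here we determine the directions in which it removes corners. The answer depends on the length of the bracket.

\emph{Length at most two.} For Lipschitz semiconcave costs, and before the final time, the value function is differentiable at every state along the fields $\beta_j$ and the brackets $[\beta_i,\beta_j]$ (Theorem \ref{thm:two}). The noise may be arbitrarily small, and the local noise may vanish.

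\emph{Any length.} For smooth fields, the states at which differentiability fails along some iterated bracket are avoided by a generic continuous path (Theorem \ref{thm:long}). These states cannot form a shock surface separating two regimes.

\emph{Sharpness.} Take finitely many smooth fields, a quadratic cost of control, and an initial law on which the fields act independently. A smooth gradient is the difference of the initial values of two optimal controls, for some costs of class $C^r$, if and only if it is orthogonal to the brackets of length at most two (Theorem \ref{thm:sharp}). In particular, H\"ormander's condition does not restore uniqueness (Proposition \ref{prop:nogo}).

The threshold comes from scaling. In a time $\epsilon$ the control moves the state by $O(\epsilon)$, while the noise moves it by about $\epsilon^{p/2}$ along a bracket of length $p$. At the critical length $p=2$ the noise prevails, because optimal controls are bounded and the L\'evy area is not.

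In finite dimension, regularity along the range of the diffusion matrix is known \cite{Kr,FFR}. We have not found the statement for brackets, or its converse, in the literature. The threshold is analogous to that of the fractional Burgers and Hamilton--Jacobi equations \cite{KNS,Si}, and playing an unbounded fluctuation against a bounded term of the same order recalls Aizenman and Wehr \cite{AW}. The proof of Theorem \ref{thm:long} combines Zaj\'{\i}\v{c}ek's description of the corners of a convex function \cite{Za} with an invariance argument going back to Bony \cite{Bo}. Theorem \ref{thm:sharp} rests on a shock layer expansion in the spirit of Goodman and Xin \cite{GX}. Here the viscosity is fixed, and the small parameter is the distance to the singular set.

Our positive results concern the gradient of the value function and the initial value of optimal controls. They do not assert uniqueness of entire trajectories. The costs in Theorem \ref{thm:sharp} depend on time, their smoothness $r$ is arbitrary but finite, and we do not claim that the nonuniqueness survives perturbations of these costs.

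\section{FORMALISM}

\subsection{HILBERT SPACE}

Let $(\Omega^0,\PP^0)$ be the canonical space of a finite or countable family of independent real Wiener processes $b_j$. Let $(\Omega^1,\PP^1)$ be a standard probability space carrying a Wiener process $w$ in $\R^n$ and an atomless $\sigma$-algebra $\cG$ independent of $w$. We write $\E^0$, $\E^1$, $\E$ for the expectations on $\Omega^0$, $\Omega^1$, $\Omega=\Omega^0\times\Omega^1$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

We work in the separable Hilbert space $\cH=L^2(\Omega^1;\R^n)$, with norm $\|\cdot\|$. It plays the role of the space $\cH_m$ of \cite{BGY}, the label of a particle being absorbed in $\Omega^1$. A functional $F$ on $\mathcal P_2(\R^n)$ is viewed as a functional on $\cH$, by letting $F(X)$ be its value at the law of $X$. A square integrable variable on $\Omega$ is a random element of $\cH$ indexed by $\omega^0$. The law of this element is the conditional law given the common noise.

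\subsection{SEMICONCAVE FUNCTIONALS}

Let $V$ be continuous on $\cH\times[0,T]$, with $V(\cdot,t)-C\|\cdot\|^2$ concave for all $t$. For $e\in\cH$ put
\[
\partial_e^{+}V(X,t)=\lim_{s\downarrow0}\frac{V(X+se,t)-V(X,t)}{s},\qquad
\partial_e^{-}V(X,t)=-\partial_{-e}^{+}V(X,t).
\]
These are the minimum and the maximum of $\langle P,e\rangle$ over the supergradients $P$ of $V(\cdot,t)$ at $X$. We say that $V$ is \emph{differentiable along} $e$ when they agree. At a given point, such directions form a closed subspace, namely the orthogonal of the differences of supergradients.

\begin{lemma}\label{lem:slopes}
If $X_k\to X$, $t_k\to t$ and $\delta_k\downarrow0$, then all limit points of $[V(X_k+\delta_ke,t_k)-V(X_k,t_k)]/\delta_k$ lie in $[\partial_e^+V(X,t),\partial_e^-V(X,t)]$.
\end{lemma}

\begin{proof}
Let $\varphi(s)=V(X_k+se,t_k)$. For $\delta_k\le a$, semiconcavity gives
\[
\frac{\varphi(a)-\varphi(0)}{a}-C'a\le\frac{\varphi(\delta_k)-\varphi(0)}{\delta_k}\le\frac{\varphi(0)-\varphi(-a)}{a}+C'a .
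\]
Let $k\to\infty$, then $a\to0$.
\end{proof}

\subsection{VECTOR FIELDS}

We denote by $C_b^\infty$ the smooth maps on $\R^n$ that are bounded together with each of their derivatives. A bounded vector field $\zeta$ defines at $X\in\cH$ the direction $\zeta(X)\in\cH$. Differentiability of a functional of the law along $\zeta(X)$ depends only on the law of $X$. The Lie bracket is $[\xi,\zeta]=D\zeta\,\xi-D\xi\,\zeta$. Given the fields $\beta_j$, we set
\begin{equation}
\fD_2=\operatorname{span}\{\beta_j,\ [\beta_i,\beta_j]\}.
\end{equation}
When the $\beta_j$ belong to $C_b^\infty$, we write $\fD_\infty$ for the Lie algebra that they generate.

\subsection{CYLINDRICAL FUNCTIONALS}\label{sec:cyl}

A functional is \emph{cylindrical of class} $C^r$ if
\begin{equation}\label{eq:cyl}
f(m,t)=\tilde f\Big(t,\int\phi_1\,dm,\dots,\int\phi_d\,dm\Big),\qquad \phi_i\in C_b^\infty,\quad \tilde f\in C^r(\R^{1+d}).
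\end{equation}
We write $\cC$ for the algebra of those of class $C^\infty$. The gradient of the functional derivative is abbreviated as
\[
\nabla f(m,t)(x)=D\frac{df}{d\nu}(m,t)(x)=\sum_i\partial_i\tilde f\,D\phi_i(x).
\]
Finitely many cylindrical functionals can be written with one list such that $1,\phi_1,\dots,\phi_d$ are linearly independent. The arguments of $\tilde f$ then range over a bounded convex set with nonempty interior, and ``derivatives'' will mean partial derivatives on this set. By Whitney's extension theorem, a smooth function on such a set whose derivatives up to order $r+1$ are bounded has a $C^r$ extension to $\R^{1+d}$.

\section{CONTROL PROBLEM}\label{sec:control}

\subsection{SETTING OF THE PROBLEM}

Let $X\in\cH$ be $\cG$-measurable. A control is a square integrable process $v$ on $[t,T]$, progressive for the filtration generated by $\cG$ and the increments of $w$ and $b$ after $t$. The state and the cost are
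\begin{align}
X(s)&=X+\int_t^sv(\tau)\,d\tau+\sigma(w(s)-w(t))+\sum_j\int_t^s\beta_j(X(\tau))\,db_j(\tau),\label{eq:state}\\
J_{Xt}(v)&=\E\Big[\int_t^T\big(l(X(s),v(s))+F(X(s),s)\big)ds+F_T(X(T))\Big].\label{eq:cost}
\end{align}
By our convention, $F$ and $F_T$ are evaluated at the conditional law. The constant matrix $\sigma$ is arbitrary. The noise of \cite{BGY} corresponds to $\beta_j=\beta e^j$, where $e^1,\dots,e^n$ are the coordinate vectors.

\subsection{ASSUMPTIONS}

Throughout the paper, $\beta_j$ and $l$ are of class $C^2$, $F$ and $F_T$ are bounded and continuous, and for some $c>0$,
\begin{align}
&\textstyle\sum_j\|\beta_j\|_{C^2}^2<\infty,\label{eq:A1}\\
&|l_x|+|l_{xx}|+|l_{xv}|+|l_{vv}|\le c,\qquad |v|^2/c-c\le l(x,v)\le c(1+|v|^2),\label{eq:A2}\\
&|F(X,s)-F(Y,s)|+|F_T(X)-F_T(Y)|\le c\,\E^1|X-Y|,\label{eq:A3}\\
&F(\cdot,s)-c\|\cdot\|^2\ \text{ and }\ F_T-c\|\cdot\|^2\ \text{ are concave on }\cH.\label{eq:A4}
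\end{align}
Cylindrical costs of class $C^2$ satisfy \eqref{eq:A3} and \eqref{eq:A4}. Compared with \cite{BGY}, we give up quadratic growth in the state, and we drop every convexity condition.

\subsection{VALUE FUNCTION AND OPTIMALITY PRINCIPLE}

Set $V(X,t)=\inf_vJ_{Xt}(v)$. The following facts are standard; see \cite{DPT} for dynamic programming in much greater generality.

\begin{proposition}\label{prop:value}
The value $V(X,t)$ depends only on $t$ and the law of $X$, and so defines a functional on $\cH\times[0,T]$. It is continuous, and it is Lipschitz and semiconcave in $X$ uniformly in $t$. There is a constant $R$ such that for $t\le s\le T$,
\begin{equation}\label{eq:dpp}
V(X,t)=\inf_{|v|\le R}\E\Big[\int_t^s\big(l(X(\tau),v(\tau))+F(X(\tau),\tau)\big)d\tau+V(X(s),s)\Big].
\end{equation}
\end{proposition}

We say that a control $v$ has \emph{initial value} $v_0\in\cH$ if $\|v(s)-v_0\|_2\to0$ as $s\downarrow t$.

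\begin{lemma}\label{lem:initial}
If an optimal control for $(X,t)$ has initial value $v_0$, then for every $\cG$-measurable $e\in\cH$,
\[
\partial_e^+V(X,t)\le-\langle l_v(X,v_0),e\rangle\le\partial_e^-V(X,t).
\]
\end{lemma}

Both statements are proved in Appendix \ref{app:A}.

\section{BRACKETS OF LENGTH TWO}\label{sec:two}

\subsection{DIFFERENTIABILITY OF THE VALUE FUNCTION}

\begin{theorem}\label{thm:two}
Assume \eqref{eq:A1}--\eqref{eq:A4}. For every $t<T$, $X\in\cH$ and $\zeta\in\fD_2$, the functional $V(\cdot,t)$ is differentiable at $X$ along $\zeta(X)$.
\end{theorem}

We may suppose that $X$ is $\cG$-measurable. Let $Z_\epsilon$ be the state \eqref{eq:state} at time $t+\epsilon$ for the control $v=0$. Given $L\ge1$, we put $\delta=L^2\epsilon$ and $V_\epsilon=V(\cdot,t+\epsilon)$. The first lemma says that a corner of $V$ at $(X,t)$ has to follow the uncontrolled state to within $O(\epsilon)$.

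\begin{lemma}\label{lem:follow}
There is a constant $C_0$ such that, for every $\cG$-measurable $e\in\cH$ and every $L\ge1$,
\[
\lim_{\epsilon\downarrow0}\PP^0\Big(V_\epsilon(Z_\epsilon)-V_\epsilon(Z_\epsilon-\delta e)\ge\delta\,\partial_e^-V(X,t)-C_0\epsilon\Big)=1 .
\]
\end{lemma}

The second lemma says that a Cameron--Martin shift of bounded norm can move the state farther than that.

\begin{lemma}\label{lem:shift}
Let $\zeta$ be one of the fields $\beta_j$, $[\beta_i,\beta_j]$. There is a constant $C$ with the following property. For each $L\ge1$ there are deterministic paths $h^\epsilon$, with $\int|\dot h^\epsilon|^2ds$ bounded as $\epsilon\downarrow0$, such that $Z_\epsilon'(\omega^0)=Z_\epsilon(\omega^0+h^\epsilon)$ satisfies
\[
\|Z_\epsilon'-Z_\epsilon-\delta\,\zeta(X)\|_2\le CL\epsilon\qquad\text{for all small }\epsilon .
\]
\end{lemma}

The two lemmas are proved in Appendix \ref{app:B}.

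\begin{proof}[Proof of Theorem \ref{thm:two}]
The directions of differentiability form a subspace, so we take $\zeta$ as in Lemma \ref{lem:shift} and $e=\zeta(X)$. Fix $L$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality,
\[
\PP^0(\omega^0+h^\epsilon\in A)\le\exp\Big(\frac12\int|\dot h^\epsilon|^2ds\Big)\,\PP^0(A)^{1/2}
\]
for every event $A$. Hence Lemma \ref{lem:follow} also holds with $Z_\epsilon'$ in place of $Z_\epsilon$. Apply it to $(Z_\epsilon',e)$ and to $(Z_\epsilon,-e)$. With probability tending to one,
\begin{align*}
V_\epsilon(Z_\epsilon')-V_\epsilon(Z_\epsilon'-\delta e)&\ge\delta\,\partial_e^-V(X,t)-C_0\epsilon,\\
V_\epsilon(Z_\epsilon+\delta e)-V_\epsilon(Z_\epsilon)&\le\delta\,\partial_e^+V(X,t)+C_0\epsilon.
\end{align*}
With probability at least $3/4$ we also have $\|Z_\epsilon'-Z_\epsilon-\delta e\|\le2CL\epsilon$. On that event the two left-hand sides differ by at most $4KCL\epsilon$, where $K$ is the Lipschitz constant of $V$. For small $\epsilon$ the three events intersect, and therefore
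\[
0\le\partial_e^-V(X,t)-\partial_e^+V(X,t)\le\frac{2C_0+4KCL}{L^2}.
\]
Letting $L\to\infty$ gives the result.
\end{proof}

\subsection{CONSEQUENCES FOR THE OPTIMAL CONTROL}

\begin{proposition}\label{prop:conseq}
Assume \eqref{eq:A1}--\eqref{eq:A4}. Let $t<T$ and let $X$ have law $m$.
\begin{enumerate}
\item[(i)] If two optimal controls for $(X,t)$ have initial values $v_0$ and $v_0'$, then $l_v(X,v_0)-l_v(X,v_0')$ is orthogonal to $\zeta(X)$ for all $\zeta\in\fD_2$.
\item[(ii)] If $m$ is absolutely continuous and $\fD_2$ is dense in $L^2_m(\R^n;\R^n)$, then $V(\cdot,t)$ is G\^ateaux differentiable at $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from Theorem \ref{thm:two} and Lemma \ref{lem:initial}.

For (ii), let $Q$ be a subgradient at $X$ of the convex functional $C\|\cdot\|^2-V(\cdot,t)$. This functional depends only on the law, so $\langle Q,X'\rangle\le\langle Q,X\rangle$ whenever $X'$ has law $m$. The supremum of the left-hand side is the maximal correlation over all couplings. This is clear when $Q$ takes finitely many values, and follows in general by continuity. Thus $(X,Q)$ is an optimal coupling, and by Brenier's theorem \cite{Br}, $Q$ is a function of $X$. The difference of two subgradients is then an element of $L^2_m$ orthogonal to $\fD_2$, so it vanishes.
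\end{proof}

\begin{remark}
A noise without low frequencies can satisfy the density condition for all $m$. Let $(k_p)$ be dense in the complement of an arbitrarily large ball. Take the fields $a_p\cos(k_p\cdot x)e^j$ and $a_p\sin(k_p\cdot x)e^j$, with $a_p>0$ small enough for \eqref{eq:A1}. Since
\[
[\exp(ik\cdot x)e^j,\exp(ik'\cdot x)e^j]=i\big((k'-k)\cdot e^j\big)\exp(i(k+k')\cdot x)e^j,
\]
the brackets produce a dense set of frequencies.
\end{remark}

\section{LONGER BRACKETS}\label{sec:long}

\subsection{ABSENCE OF SHOCK SURFACES}

Suppose that $\beta_j\in C_b^\infty$. Let $\Sigma_t$ be the set of $X\in\cH$ at which $V(\cdot,t)$ fails to be differentiable along $\zeta(X)$ for some $\zeta\in\fD_\infty$.

\begin{theorem}\label{thm:long}
Assume \eqref{eq:A1}--\eqref{eq:A4} and $\beta_j\in C_b^\infty$. For every $t<T$, the paths that do not meet $\Sigma_t$ contain a dense $G_\delta$ subset of $C([0,1];\cH)$.
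\end{theorem}

See Appendix \ref{app:C} for the proof. Semiconcavity alone does not give such a conclusion. For $e\ne0$ the corners of $-|\langle X,e\rangle|$ fill a hyperplane, which a nonempty open set of paths must cross.

\subsection{H\"ORMANDER'S CONDITION}

We say that \emph{H\"ormander's condition} holds if $\fD_\infty$ is dense in $L^2_m(\R^n;\R^n)$ for every $m$. In that case, outside $\Sigma_t$ the value function is differentiable along every square integrable function of $X$. An example with finitely many fields is
\begin{equation}\label{eq:example}
\beta_j=e^j,\qquad\beta_{n+j}=\exp(-|x|^2)\,e^j,\qquad j=1,\dots,n.
\end{equation}
Indeed, $\fD_\infty$ then contains $p(x)\exp(-|x|^2)e^j$ for every polynomial $p$. If $f\in L^2_m$ is orthogonal to these fields, the Fourier transform of $f\exp(-|x|^2)m$ is entire and vanishes to infinite order at $0$. Hence $f=0$.

\section{NONUNIQUENESS}\label{sec:sharp}

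\subsection{CHARACTERIZATION OF THE POSSIBLE JUMPS}

In this section,
\begin{equation}\label{eq:finite}
l(x,v)=\tfrac12|v|^2,\quad\text{and there are finitely many fields }\beta_1,\dots,\beta_k\in C_b^\infty,\quad k\ge1.
\end{equation}
We say that the fields \emph{act independently on} $m_0$ if there are $\psi_1,\dots,\psi_k\in C_b^\infty$ with
\begin{equation}\label{eq:indep}
\int D\psi_j\cdot\beta_i\,dm_0=\delta_{ij}.
\end{equation}
Equivalently, the distributions $\operatorname{div}(\beta_jm_0)$ are linearly independent.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:finite} and \eqref{eq:indep}, and let $X$ be $\cG$-measurable with law $m_0$. Let $T>0$, let $r\ge2$ be an integer, and let $\phi\in C_b^\infty$ satisfy $\int|D\phi|^2dm_0>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\int D\phi\cdot\zeta\,dm_0=0$ for all $\zeta\in\fD_2$.
\item[(ii)] There are cylindrical costs $F(m,s)$ and $F_T(m)$ of class $C^r$ for which the problem starting from $(X,0)$ has two optimal controls whose initial values differ by $D\phi(X)$.
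\end{enumerate}
\end{theorem}

That (ii) implies (i) is Proposition \ref{prop:conseq}. For the converse we construct the value function first, and read the costs from the Bellman equation. The difficulty is to create a corner in the value function while keeping the costs regular.

\subsection{BELLMAN EQUATION}

For cylindrical functionals, define
\[
B_jf=\int\nabla f\cdot\beta_j\,dm,\qquad\Gamma(f,f')=\sum_jB_jf\,B_jf',\qquad G(f,f')=\int\nabla f\cdot\nabla f'\,dm .
\]
In the notation \eqref{eq:cyl}, with $z_i=\int\phi_i\,dm$ and $a=\sigma\sigma^*+\sum_j\beta_j\beta_j^*$, let
\[
\cA f=\partial_t\tilde f+\frac12\sum_i\partial_i\tilde f\int\operatorname{tr}(aD^2\phi_i)\,dm+\frac12\sum_{i,i'}\partial_{ii'}\tilde f\;\Gamma(z_i,z_{i'}).
\]
These operations preserve $\cC$. The $B_j$ are derivations, $G$ is a derivation in each argument, and $\cA(ff')=f\cA f'+f'\cA f+\Gamma(f,f')$.

Let $m_s$ be the conditional law of $X(s)$. Apply It\^o's formula to $\phi_i(X(s))$, take $\E^1$, and apply it again to $\tilde f$. This gives
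\begin{equation}\label{eq:ito}
df(m_s,s)=\Big(\cA f+\E^1\big[\nabla f(X(s))\cdot v(s)\big]\Big)ds+\sum_jB_jf\,db_j(s).
\end{equation}
The Bellman equation is $\cA W-\frac12G(W,W)+F=0$.

\begin{proposition}\label{prop:W}
Under the assumptions of Theorem \ref{thm:sharp}, suppose that (i) holds. There exist $U,\Lambda\in\cC$, a finite family $q$ of elements of $\cC$ vanishing at $(m_0,0)$, constants $C_1,\rho_1>0$, and a Lipschitz function $W$ of $t$ and finitely many moments $z_i$, with the following properties, where $\rho=|q|$.
\begin{enumerate}
\item[(a)] At $(m_0,0)$ we have $\Lambda=0$, $\nabla\Lambda=\frac12D\phi$ and $\cA\Lambda=G(U,\Lambda)$. Moreover $|B_j\Lambda|\le C_1\rho^2$.
\item[(b)] For each $\epsilon>0$, $W$ is smooth with bounded derivatives on $\{t\ge\epsilon\}$. It equals $U-|\Lambda|$ on the set $\{t>0,\ \rho<\rho_1,\ |\Lambda|>C_1\rho^3\}$.
\item[(c)] $F=\frac12G(W,W)-\cA W$ extends to $t=0$ as a cylindrical functional of class $C^r$.
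\end{enumerate}
\end{proposition}

The construction is carried out in Appendix \ref{app:D}.

\subsection{THE TWO OPTIMAL CONTROLS}

\begin{proof}[Proof that (i) implies (ii) in Theorem \ref{thm:sharp}]
Take $F$ from Proposition \ref{prop:W} and $F_T=W(\cdot,T)$. Apply \eqref{eq:ito} to $W$ on $[\epsilon,T]$ and let $\epsilon\downarrow0$. For every control,
\begin{equation}\label{eq:verif}
J_{X0}(v)=W(m_0,0)+\frac12\,\E\int_0^T\big|v(s)+\nabla W(m_s,s)(X(s))\big|^2ds .
\end{equation}
So every control given by the feedback $-\nabla W$ on $(0,T]$ is optimal.

Let $X^\pm$ be the state driven from $X$ by the feedback $-\nabla(U\mp\Lambda)$. It is the unique strong solution of a conditional McKean--Vlasov equation with bounded Lipschitz coefficients. Write $\Lambda_s$ and $\rho_s$ for the values of $\Lambda$ and $\rho$ along its conditional law. By \eqref{eq:ito},
\[
d\Lambda_s=\big(\cA\Lambda-G(U,\Lambda)\pm G(\Lambda,\Lambda)\big)ds+\sum_jB_j\Lambda\,db_j(s).
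\]
By (a), the drift tends to $\pm g_0$ as $s\downarrow0$, where $g_0=\frac14\int|D\phi|^2dm_0>0$.

The components of $q$ are It\^o processes with bounded coefficients starting from $0$. Hence $\rho_s=O(s^{2/5})$ almost surely. The martingale part of $\Lambda_s$ has quadratic variation $O(s^{13/5})$, and by time change it is $O(s^{26/25})$. Therefore, almost surely,
\[
\pm\Lambda_s=g_0s+o(s),\qquad\rho_s^3=o(s).
\]
It follows that
\[
\tau=T\wedge\inf\{s>0:\ \pm\Lambda_s\le C_1\rho_s^3\ \text{ or }\ \rho_s\ge\rho_1\}
\]
is almost surely positive. It is a stopping time of the augmented filtration of $b$. By (b), the feedback $-\nabla(U\mp\Lambda)$ coincides with $-\nabla W$ along $X^\pm$ on $(0,\tau)$.

Let $v^{\pm,\epsilon}$ use the feedback $-\nabla(U\mp\Lambda)$ up to time $\epsilon$, and $-\nabla W$ afterwards. This is well defined because $\nabla W$ is Lipschitz for $t\ge\epsilon$. By pathwise uniqueness, stopped at $\tau$, the controls $v^{\pm,\epsilon'}$ with $\epsilon'\le\epsilon$ all coincide on the event $\{\tau>\epsilon\}$. They are uniformly bounded, so they converge to a control $v^\pm$. This control follows $-\nabla W$ on $(0,T]$ and is optimal by \eqref{eq:verif}. Its initial value is $-\nabla U(m_0,0)(X)\pm\frac12D\phi(X)$.
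\end{proof}

\subsection{FINITELY MANY FIELDS DO NOT RESTORE UNIQUENESS}

\begin{proposition}\label{prop:nogo}
Assume \eqref{eq:finite}, the fields not being all zero. For every $\sigma$, $T>0$ and $r\ge2$, there is a dense set of $m_0\in\mathcal P_2(\R^n)$ with the following property. For some cylindrical costs $F(m,s)$, $F_T(m)$ of class $C^r$, the optimal control from $(m_0,0)$ is not unique, and the value function is not differentiable there. This applies in particular to the fields \eqref{eq:example}.
\end{proposition}

\begin{proof}
After an orthogonal change of $b$, we may discard null fields and suppose that $\beta_1,\dots,\beta_k$ are linearly independent. Identity \eqref{eq:verif} remains true for controls that use the discarded noises.

Choose a finite set on which the restrictions of the $\beta_j$ are independent, and let $m_*$ be uniform on it. There are $\psi_j$ satisfying \eqref{eq:indep} for $m_*$. The determinant of $(\int D\psi_j\cdot\beta_i\,dm)$ is continuous in $m$, and is a nonzero polynomial along the segment from any measure to $m_*$. So the fields act independently on a dense open set of measures.

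Take $m_0$ in this set with infinite support. The gradients $D\phi$ span an infinite dimensional subspace of $L^2_{m_0}$, while $\dim\fD_2\le k(k+1)/2$. Hence some nonzero $D\phi$ satisfies (i). Theorem \ref{thm:sharp} and Lemma \ref{lem:initial} conclude the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:two} already fails at length three. Take \eqref{eq:example} with $n=1$, and $m_0$ with a positive density. The field $\zeta=[\beta_1,[\beta_1,\beta_2]]=(4x^2-2)\exp(-x^2)$ does not belong to $\fD_2$. So there is $\phi\in C_b^\infty$ with $\phi'$ orthogonal in $L^2_{m_0}$ to $\fD_2$ but not to $\zeta$. For the resulting costs, $V$ has a corner along $\zeta$.
\end{remark}

\begin{remark}
For the noise of \cite{BGY} with $\beta\ne0$, condition \eqref{eq:indep} holds at every $m_0$, and $\fD_2$ consists of the constant fields. With $l=\frac12|v|^2$, the initial values of optimal controls therefore have the same mean, and every smooth gradient of mean zero occurs as a difference for some costs.
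\end{remark}

\appendix

\section{PROOFS FROM SECTION \ref{sec:control}}\label{app:A}

\subsection{PROOF OF PROPOSITION \ref{prop:value}}

\emph{Bounded controls.} Consider two states with data $(X,v)$ and $(X',v')$. Apply It\^o's formula to $(|X(s)-X'(s)|^2+\eta)^{1/2}$, use Gronwall's lemma, and let $\eta\to0$. We get
\begin{equation}\label{eq:L1}
\E|X(s)-X'(s)|\le C\Big(\E|X-X'|+\E\int_t^s|v-v'|\,d\tau\Big).
\end{equation}
Hence $J_{Xt}(v)$ is Lipschitz in $X$, uniformly in $v$. For $v'=v\mathbf 1_{|v|\le R}$, conditions \eqref{eq:A2} and \eqref{eq:A3} with \eqref{eq:L1} give
\[
J_{Xt}(v')-J_{Xt}(v)\le\E\int_t^T\mathbf 1_{|v|>R}\big(2c-|v|^2/c+C|v|\big)ds\le0
\]
when $R$ is large. So we may restrict the infimum to $|v|\le R$.

\emph{Semiconcavity.} Let $X^\pm(s)$ and $X(s)$ start from $X\pm Y$ and $X$ with the same control, and put $\Xi=\frac12(X^++X^-)-X$. Conditionally on $\cG$, the fourth moment of $X^+(s)-X^-(s)$ is at most $C|Y|^4$. The process $\Xi$ starts from $0$ and has no drift. Its $j$-th diffusion coefficient is bounded by $C\|\beta_j\|_{C^2}(|\Xi|+|X^+-X^-|^2)$. Thus $\E[|\Xi(s)|^2\mid\cG]\le C|Y|^4$, and $\E|\Xi(s)|\le C\|Y\|^2$. With \eqref{eq:A2}--\eqref{eq:A4} we obtain
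\[
J_{X+Y,t}(v)+J_{X-Y,t}(v)-2J_{Xt}(v)\le C\|Y\|^2 .
\]
This inequality and the Lipschitz bound pass to the infimum.

\emph{Dependence on the law.} Suppose first that $X$ takes finitely many values. Consider controls $\sum_i\mathbf 1_{A_i}v_i$, where $(A_i)$ is a finite $\cG$-measurable partition with $X=x_i$ on $A_i$, and $v_i$ depends only on the increments of $(w,b)$. Such controls are dense, and $J_{Xt}$ is continuous. Their cost depends only on the data $(\PP^1(A_i),x_i,v_i)$. These data can be reproduced for any variable with the law of $X$, on any atomless $\sigma$-algebra independent of the future increments. So the value depends neither on the variable nor on the $\sigma$-algebra. The Lipschitz bound extends this to all $X$. Every joint law of a pair is realized on $\cG$, so the preceding estimates hold on all of $\cH$.

\emph{Optimality principle.} Freeze the path of $b$ up to time $s$. Then $X(s)$ is measurable for the atomless $\sigma$-algebra $\cG'$ generated by $\cG$ and the increments of $w$ on $[t,s]$. The continuation of $v$ is a control for the problem posed at time $s$ on $\cG'$. This gives the inequality $\ge$ in \eqref{eq:dpp}.

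For the other inequality, partition $L^2(\cG';\R^n)$ into countably many Borel sets of diameter less than $\eta$. For one point of each set, choose an $\eta$-optimal control bounded by $R$. After time $s$, use the control attached to the set that contains $X(s)$. The error is at most $C\eta$.

Finally, \eqref{eq:dpp} and the Lipschitz bound give $|V(X,t)-V(X,s)|\le C\sqrt{s-t}$.\qed

\subsection{PROOF OF LEMMA \ref{lem:initial}}

Let $v$ be the optimal control. Starting from $X+\delta e$, use $v-(\delta/\epsilon)e\,\mathbf 1_{[t,t+\epsilon]}$. In $L^2(\Omega)$, the two states differ by at most $C\delta$ on $[t,t+\epsilon]$. At time $t+\epsilon$ only the stochastic integrals remain, so from then on they differ by at most $C\delta\sqrt\epsilon$. Therefore
\[
V(X+\delta e,t)-V(X,t)\le-\frac\delta\epsilon\,\E\int_t^{t+\epsilon}l_v(X(s),v(s))\cdot e\,ds+C\Big(\delta\sqrt\epsilon+\frac{\delta^2}\epsilon\Big).
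\]
Divide by $\delta$, let $\delta\downarrow0$, and then let $\epsilon\downarrow0$. This proves the first inequality. Replacing $e$ by $-e$ proves the second.\qed

\section{PROOFS FROM SECTION \ref{sec:two}}\label{app:B}

\subsection{PROOF OF LEMMA \ref{lem:follow}}

Fix $e$ and $L$, and write $\bar u=\partial_e^-V(X,t)$. Choose a control with $|v|\le R$ that is $\epsilon^2$-optimal in \eqref{eq:dpp} for $s=t+\epsilon$ and the initial state $X-\delta e$. Let $X^1(\cdot)$ and $X^2(\cdot)$ be the states that it produces from $X-\delta e$ and from $X$. On $[t,t+\epsilon]$,
\[
\|X^2(s)-X^1(s)-\delta e\|_2\le C\delta\sqrt\epsilon,
\]
and the running costs differ by at most $C\delta\epsilon$. Put $Y_\epsilon=X^2(t+\epsilon)$ and
\[
Q_\epsilon=\frac{V_\epsilon(Y_\epsilon)-V_\epsilon(Y_\epsilon-\delta e)}{\delta}.
\]
Using \eqref{eq:dpp} at both initial states, we find
\[
V(X,t)-V(X-\delta e,t)\le\delta\,\E^0Q_\epsilon+o(\epsilon).
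\]
Hence $\liminf\E^0Q_\epsilon\ge\bar u$.

On the other hand, $Y_\epsilon\to X$ in $\cH$, in $\PP^0$-probability. By Lemma \ref{lem:slopes}, $(Q_\epsilon-\bar u)^+\to0$ in probability. Since $Q_\epsilon$ is bounded, the two facts together imply
\begin{equation}\label{eq:Q}
Q_\epsilon\to\bar u\quad\text{in probability}.
\end{equation}

The difference $Y_\epsilon-Z_\epsilon$ is the sum of $\int_t^{t+\epsilon}v\,ds$ and a stochastic integral of norm $O(\epsilon^{3/2})$ in $L^2(\Omega)$. As $|v|\le R$, we have $\|Y_\epsilon-Z_\epsilon\|\le(R+1)\epsilon$ with probability tending to one. On this event,
\[
V_\epsilon(Z_\epsilon)-V_\epsilon(Z_\epsilon-\delta e)\ge\delta Q_\epsilon-2K(R+1)\epsilon,
\]
where $K$ is the Lipschitz constant of $V$. By \eqref{eq:Q}, the lemma holds with $C_0=2K(R+1)+1$.\qed

\subsection{PROOF OF LEMMA \ref{lem:shift}}

We define $h=h^\epsilon$ on $[t,t+\epsilon]$ with $h(t)=0$, and keep it constant outside this interval. Let $Z(\cdot)$ be the uncontrolled state. The shifted process $Z'(\cdot)$ solves the same equation with $db_p$ replaced by $db_p+\dot h_p\,ds$. Thus
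\begin{equation}\label{eq:diff}
Z_\epsilon'-Z_\epsilon=\sum_p\int_t^{t+\epsilon}\big(\beta_p(Z')-\beta_p(Z)\big)db_p+\sum_p\int_t^{t+\epsilon}\beta_p(Z')\,\dot h_p\,ds .
\end{equation}

If $\zeta=\beta_j$, take $h_j(s)=L^2(s-t)$ and all other components zero. Then $\int|\dot h|^2=L^4\epsilon$, and \eqref{eq:diff} equals $\delta\beta_j(X)+o(\epsilon)$ in $L^2(\Omega)$.

If $\zeta=[\beta_i,\beta_j]$ with $i\ne j$, take the loop
\[
h_i(s)=L\sqrt{\frac\epsilon\pi}\Big(\cos\frac{2\pi(s-t)}\epsilon-1\Big),\qquad h_j(s)=L\sqrt{\frac\epsilon\pi}\,\sin\frac{2\pi(s-t)}\epsilon ,
\]
with all other components zero. Then $\int|\dot h|^2=4\pi L^2$, $\int|\dot h|\le CL\sqrt\epsilon$, and
\begin{equation}\label{eq:area}
\int\dot h_p=\int h_p\dot h_p=0,\qquad\int h_i\dot h_j=-\int h_j\dot h_i=\delta .
\end{equation}
The constants below do not depend on $L$. Since the fields are bounded,
\[
\|Z'(s)-X\|_4+\|Z'(s)-Z(s)\|_2\le CL\sqrt\epsilon .
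\]
So the first sum in \eqref{eq:diff} has norm at most $CL\epsilon$. The equation for $Z'$ also gives
\[
\Big\|Z'(s)-X-\sum_{p'}\beta_{p'}(X)h_{p'}(s)\Big\|_2\le C(\sqrt\epsilon+L^2\epsilon).
\]
By Taylor's formula,
\[
\Big\|\beta_p(Z'(s))-\beta_p(X)-\sum_{p'}(D\beta_p\,\beta_{p'})(X)\,h_{p'}(s)\Big\|_2\le C(\sqrt\epsilon+L^2\epsilon).
\]
We integrate against $\dot h_p$ and use \eqref{eq:area}. The second sum in \eqref{eq:diff} equals $\delta[\beta_i,\beta_j](X)$, up to an error of norm at most $C(L\epsilon+L^3\epsilon^{3/2})$. This proves the lemma for $\epsilon\le L^{-4}$.\qed

\section{PROOF OF THEOREM \ref{thm:long}}\label{app:C}

\subsection{COVERING BY GRAPHS}

Choose $C$ so that $f=V(\cdot,t)-C\|\cdot\|^2$ is strongly concave. The jump $\partial_e^-f(X)-\partial_e^+f(X)$ equals that of $V$, so it is Lipschitz in $e$ uniformly in $X$. The space $\fD_\infty$ is spanned by countably many brackets. Hence $\Sigma_t$ is a countable union of sets
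\[
\Sigma=\{X:\ \partial^-_{\zeta(X)}f(X)-\partial^+_{\zeta(X)}f(X)\ge4\kappa\},\qquad\zeta\in\fD_\infty,\quad\kappa>0 .
\]
Fix such a set and a point $X_0$ in it, and put $e=\zeta(X_0)\ne0$. For $a\in\R$ let
\[
f_a(X)=\max_{s\in\R}\big(f(X+se)-as\big).
\]
This functional is finite, concave and at least $f$, so it is locally Lipschitz. It satisfies $f_a(X+se)=f_a(X)+as$. Moreover $f_a(X)=f(X)$ exactly when $\partial_e^+f(X)\le a\le\partial_e^-f(X)$.

In a small closed ball $B$ centered at $X_0$, the slopes along $e$ are bounded, and each point of $\Sigma$ has a jump at least $2\kappa$ along $e$. Thus $\Sigma\cap B$ is covered by finitely many of the closed sets
\[
S_a=\{f_a=f_{a+\kappa}=f\},\qquad a\in\kappa\mathbb Z .
\]
For each of these, put $\psi=(f_a-f_{a+\kappa})/\kappa$ and $M=\{\psi=0\}$. Then $S_a\subset M$ and
\begin{equation}\label{eq:psi}
\psi(X+se)=\psi(X)-s .
\end{equation}
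Shrink $B$ so that all these $\psi$ are $K$-Lipschitz near $B$, for some $K$, and
\begin{equation}\label{eq:close}
K\|\zeta(X)-e\|<1\quad\text{on }B .
\end{equation}
Each $\psi$ has one-sided directional derivatives, which are Lipschitz in the direction.

\subsection{THE SET $S_a\cap B$ IS NOWHERE DENSE IN $M$}

Otherwise there is an open set $O$ with $\emptyset\ne M\cap O\subset S_a\cap B$. Call a field $\xi\in C_b^\infty$ \emph{tangent} if $\partial^+_{\pm\xi(X)}\psi(X)=0$ for all $X\in M\cap O$.

The fields $\beta_j$ are tangent. Indeed, at $X\in S_a$ the concave functionals $f_a$ and $f_{a+\kappa}$ touch $f$ from above. By Theorem \ref{thm:two}, $f$ is differentiable along $\beta_j(X)$. So both are differentiable along $\beta_j(X)$, with the same derivative as $f$.

The flow of a tangent field $\xi$ preserves $M$ as long as it stays in $O$. To see this, let $X_s$ be the flow from a point of $M\cap O$, and put $\bar X_s=X_s+\psi(X_s)e$. For small $s$ we have $\bar X_s\in M\cap O$. By \eqref{eq:psi}, $\psi$ has the same directional derivatives at $X_s$ and at $\bar X_s$. Hence, for almost every small $s$,
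\[
\Big|\frac{d}{ds}\psi(X_s)\Big|\le K\|\xi(X_s)-\xi(\bar X_s)\|\le C|\psi(X_s)| .
\]
Gronwall's lemma gives $\psi(X_s)=0$, and the claim follows by continuation.

Let $\xi$ and $\xi'$ be tangent, and let $X\in M\cap O$. Composing their flows, and forming their commutator with times $\sqrt s$, we obtain curves in $M$ of the form
\[
X\pm s(\xi+\xi')(X)+o(s),\qquad X\pm s[\xi,\xi'](X)+o(s),\qquad s\ge0 .
\]
So the tangent fields form a Lie algebra, which contains $\zeta$. But $\partial_e^+\psi=-1$ by \eqref{eq:psi}, and then $\partial^+_{\zeta(X)}\psi(X)\ne0$ by \eqref{eq:close}. This is a contradiction.

\subsection{GENERIC PATHS}

The paths that avoid the closed set $S_a\cap B$ form an open set. We show that it is dense. Let $\pi$ be the orthogonal projection on $e^\perp$. By \eqref{eq:psi}, $X\mapsto(\pi X,\psi(X))$ is a homeomorphism from $\cH$ onto $e^\perp\times\R$. It sends $M$ to a hyperplane, and $S_a\cap B$ to a closed nowhere dense subset of that hyperplane.

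In these coordinates, approximate a given path by a polygon with no vertex on the hyperplane. The polygon crosses the hyperplane at finitely many points. A suitable arbitrarily small translation along $e^\perp$ moves all of them off the nowhere dense set.

Since $\cH$ is separable, countably many sets $S_a\cap B$ cover $\Sigma_t$. Baire's theorem completes the proof.\qed

\section{PROOF OF PROPOSITION \ref{prop:W}}\label{app:D}

\subsection{THE SWITCHING FUNCTION $\Lambda$}

Put
\[
\ell=\frac12\int\phi\,d(m-m_0),\quad y_j=\int\psi_j\,d(m-m_0),\quad f_j=B_j\ell,\quad E_{ij}=B_iy_j-\delta_{ij},
\]
and $S_{ij}=B_if_j(m_0)$. We have $B_if_j-B_jf_i=\frac12\int D\phi\cdot[\beta_i,\beta_j]\,dm$. Condition (i) therefore says exactly that $f_j(m_0)=0$ and that $S$ is symmetric.

Let $g_0=G(\ell,\ell)(m_0)>0$, and let $q$ be the family
\[
t,\quad y_j,\quad f_j,\quad E_{ij},\quad B_if_j-S_{ij},\quad G(\ell,\ell)-g_0 .
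\]
It vanishes at $(m_0,0)$, and $\rho=|q|\ge t$. Let $I$ be the ideal of $\cC$ generated by $q$. The elements of $I^p$ are $O(\rho^p)$, and derivations map $I^p$ into $I^{p-1}$. Define
\[
\Lambda_0=\ell-\sum_jy_jf_j+\frac12\sum_{i,j}S_{ij}y_iy_j .
\]
Using the symmetry of $S$, we compute
\[
B_i\Lambda_0=-\sum_jE_{ij}\Big(f_j-\sum_pS_{jp}y_p\Big)-\sum_jy_j(B_if_j-S_{ij})\in I^2 .
\]
On $\{\rho\le1/2\}$, if $K_2$ is large,
\[
B_1(y_1\rho^2+K_2y_1^3)=(1+E_{11})(\rho^2+3K_2y_1^2)+2y_1\,q\cdot B_1q\ge\tfrac14\rho^2 .
\]
Set $\Lambda=\Lambda_0+K_1(y_1\rho^2+K_2y_1^3)$ with $K_1$ large. Then
\begin{equation}\label{eq:Lambda}
\Lambda-\ell\in I^2,\qquad B_j\Lambda\in I^2,\qquad B_1\Lambda\ge\rho^2\ \text{ on }\{\rho\le1/2\}.
\end{equation}

The functional $g=G(\Lambda,\Lambda)$ belongs to $g_0+I$. Choose $\rho_1\le1/6$ so that $g\ge g_0/2$ on $\{\rho<3\rho_1\}$. On this set $1/g$ agrees with an element of $\cC$. Until the last step we work on this set, with $t>0$. We define the width of the layer and the stretched variable by
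\begin{equation}\label{eq:mu}
\mu=\frac{\Gamma(\Lambda,\Lambda)}{g},\qquad\eta=\frac\Lambda\mu .
\end{equation}
By \eqref{eq:Lambda}, $\mu\in I^4$ and $\mu\ge\rho^4/C$.

\subsection{THE OUTER SOLUTION}

Fix $N=4(r+1)$. There is $U\in\cC$ such that the operator $\cM=\cA-G(U,\cdot)$ satisfies
\begin{equation}\label{eq:outer}
\cM\Lambda\in\Lambda^N\cC .
\end{equation}
Indeed, start from $U=0$. If $\cM\Lambda=\Lambda^pf$ with $p\ge0$, add $\Lambda^{p+1}f/((p+1)g)$ to $U$. The new $\cM\Lambda$ lies in $\Lambda^{p+1}\cC$. Property (a) follows from \eqref{eq:Lambda} and \eqref{eq:outer}.

For $W=U+\Phi$ we have
\begin{equation}\label{eq:F}
\tfrac12G(W,W)-\cA W=\tfrac12G(U,U)-\cA U+\tfrac12g-\cN(\Phi),
\end{equation}
where
\[
\cN(\Phi)=\cM\Phi-\tfrac12G(\Phi,\Phi)+\tfrac12g .
\]
We look for $\Phi$ close to $-|\Lambda|$ such that $\cN(\Phi)$ has bounded derivatives up to order $r+1$.

\subsection{ORDERS OF VANISHING}

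For $p\in\mathbb Z$, let $\cR^p$ be the set of functionals $f\mu^{-j}$ with $j\ge0$, $4j+p\ge0$ and $f\in I^{4j+p}$. It is a vector space whose elements are $O(\rho^p)$, and $\cR^p\cR^{p'}\subset\cR^{p+p'}$. Derivations map $\cR^p$ into $\cR^{p-1}$, and $\cM$ maps it into $\cR^{p-2}$.

Let $\cR^p[\eta]$ be the polynomials in $\eta$ with coefficients in $\cR^p$. Let $\cS^p$ be the finite sums of terms $f\theta(\eta)$, with $f\in\cR^p$ and $\theta$ in the Schwartz class. For any derivation $\partial$,
\begin{equation}\label{eq:deta}
\partial\eta=\frac{\partial\Lambda}\mu-\eta\,\frac{\partial\mu}\mu\in\frac{\partial\Lambda}\mu+\cR^{-1}[\eta].
\end{equation}
Hence
\begin{equation}\label{eq:loss}
\partial\cS^p\subset\cS^{p-4},\qquad G(\cS^p,\cS^{p'})\subset\cS^{p+p'-8}.
\end{equation}
Along the noise the loss is smaller, because $B_j\Lambda\in\cR^2$. From \eqref{eq:mu} and \eqref{eq:deta},
\begin{equation}\label{eq:eta1}
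B_j\eta\in\cR^{-2}[\eta],\qquad\Gamma(\eta,\eta)\in\frac g\mu+\cR^{-3}[\eta].
\end{equation}
Since $\cM\Lambda\in\eta\mu\,\cC$ by \eqref{eq:outer}, we also have
\begin{equation}\label{eq:eta2}
\cM\eta=\mu^{-1}\cM\Lambda+\Gamma(\Lambda,\mu^{-1})+\eta\mu\,\cM(\mu^{-1})\in\cR^{-3}[\eta].
\end{equation}

\subsection{THE LAYER}

Let $\theta_0(\eta)=-\log(2\cosh\eta)$ and $\Phi_0=\mu\,\theta_0(\eta)$. The functions $\theta_0''$ and $\theta_*=\theta_0-\eta\theta_0'$ are in the Schwartz class. The chain rule gives $\partial\Phi_0=\theta_0'\,\partial\Lambda+\theta_*\,\partial\mu$ and
\[
\cM\Phi_0=\theta_0'\,\cM\Lambda+\theta_*\,\cM\mu+\frac{\theta_0''}{2\mu}\sum_j(B_j\Lambda-\eta B_j\mu)^2 .
\]
Thus $\cM\Phi_0\in\theta_0'\cM\Lambda+\frac12g\theta_0''+\cS^1$ and $G(\Phi_0,\Phi_0)\in g(\theta_0')^2+\cS^3$. Since $\theta_0''-(\theta_0')^2+1=0$, the following holds for $p=1$ and $\Phi=\Phi_0$:
\begin{equation}\label{eq:induction}
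\Phi\in\Phi_0+\cS^5,\qquad\cN(\Phi)\in\theta_0'(\eta)\,\cM\Lambda+\cS^p .
\end{equation}

Suppose that \eqref{eq:induction} holds for some $p\ge1$. Consider $\Psi=f\theta(\eta)$, with $f\in\cR^{p+4}$ and $\theta$ in the Schwartz class. By \eqref{eq:eta1} and \eqref{eq:eta2},
\[
\cM\Psi=\theta\,\cM f+\theta'\big(f\cM\eta+\Gamma(f,\eta)\big)+\tfrac12\theta''f\,\Gamma(\eta,\eta)\in\frac{fg}{2\mu}\,\theta''+\cS^{p+1}.
\]
By \eqref{eq:deta}, $G(\Phi_0,\Psi)\in(fg/\mu)\theta_0'\theta'+\cS^{p+3}$. By \eqref{eq:loss}, both $G(\cS^5,\cS^{p+4})$ and $G(\cS^{p+4},\cS^{p+4})$ are contained in $\cS^{p+1}$. Therefore, for a finite sum of such terms,
\begin{equation}\label{eq:linear}
\cN\Big(\Phi+\sum_if^i\theta^i(\eta)\Big)-\cN(\Phi)\in\sum_i\frac{f^ig}\mu\Big(\tfrac12(\theta^i)''+\tanh\eta\;(\theta^i)'\Big)+\cS^{p+1}.
\end{equation}

For every Schwartz function $\vartheta$, the equation $\frac12\theta''+\tanh\eta\,\theta'=\vartheta$ has a Schwartz solution. Indeed, take
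\[
\theta'(\eta)=\frac1{\cosh^2\eta}\Big(c_*+2\int_0^\eta\vartheta(s)\cosh^2s\,ds\Big).
\]
This decays rapidly, because $\cosh^2s/\cosh^2\eta\le4e^{-2|\eta-s|}$ for $s$ between $0$ and $\eta$. Its derivatives decay rapidly by the equation. Choose $c_*$ so that $\int_\R\theta'=0$, and let $\theta$ be the primitive that vanishes at infinity.

We can therefore cancel, by \eqref{eq:linear}, each term of the remainder in \eqref{eq:induction}, and replace $p$ by $p+1$. We stop at $p=N$. Then
\[
\cN(\Phi)\in\Lambda^N\tanh\eta\;\cC+\cS^N .
\]
By \eqref{eq:loss}, the elements of $\cS^N$ have bounded derivatives up to order $r+1$. The same is true of $\Lambda^N\tanh\eta$. In a derivative of order at most $r+1$, the terms where $\tanh\eta$ is not differentiated are bounded. The other terms lie in $\cS^{4(N-r-1)}$, since $\Lambda=\mu\eta$.

The first derivatives of $\Phi$ are bounded too, by the formula for $\partial\Phi_0$ and the inclusion $\partial\cS^5\subset\cS^1$.

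\subsection{CUTOFFS}

Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put
\[
\widetilde\Phi=\Phi-\big(1-\chi(\rho^2\eta^2)\big)\big(\Phi+|\Lambda|\big).
\]
The correction is supported in $\{|\eta|\ge1/\rho\}$. There $\Phi+|\Lambda|\in\mu(\theta_0+|\eta|)+\cS^5$ decays rapidly in $\eta$, so it is $O(\rho^p)$ for every $p$, together with all its derivatives. Each derivative of $\Phi$ or of the cutoff is bounded by a fixed power of $1/\rho$. Hence all derivatives of $\widetilde\Phi-\Phi$ and of $\cN(\widetilde\Phi)-\cN(\Phi)$ are bounded. Moreover $\widetilde\Phi=-|\Lambda|$ where $|\Lambda|\ge2\mu/\rho$, and $2\mu/\rho\le C_1\rho^3$ for a suitable $C_1$.

Finally, set
\[
W=\chi(\rho^2/\rho_1^2)\,(U+\widetilde\Phi),
\]
extended by zero to $\{\rho\ge3\rho_1\}$. Only finitely many moments have been used. The first derivatives of $W$ are bounded, so $W$ has a Lipschitz extension to $t=0$. Property (b) holds because $\rho\ge t$.

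The functional $\frac12G(W,W)-\cA W$ is smooth for $t>0$, and its derivatives up to order $r+1$ are bounded. On $\{\rho<\rho_1\}$ this follows from \eqref{eq:F}, and elsewhere $\rho$ is bounded below. By Section \ref{sec:cyl}, it has a $C^r$ extension. This is (c).\qed

\end{document}
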